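# CTI: Couple-Tilt-Interpolate Gradient with Exactly Minimax Variance for Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The ARM identity of Yin and Zhou turns two evaluations of a function $f$ of $V$ independent Bernoulli variables into an unbiased gradient with respect to the logits. We determine the best worst-case variance that such an estimator can have. Let $w_v$ be the variance of the $v$th variable, and let $\lambda$ solve $\sum_v w_v/(\lambda+w_v)=K-1$. No unbiased estimator with $K$ evaluations, even an adaptive or nonlinear one, can guarantee a total variance below $\lambda\operatorname{var}[f]$. We construct the couple-tilt-interpolate (CTI) estimator, which guarantees exactly this value. With two evaluations it takes $O(V)$ time and is optimal whenever $\sum_v w_v\ge 4/3$. For bounded logits it is optimal for $K$ up to order $\sqrt V$, and beyond that order no estimator attains $\lambda$. The constant $\lambda$ is less than $\sum_v w_v/(K-1)$, whereas the corresponding constants of ARM, DisARM/U2G, ARMS and leave-one-out REINFORCE are at least $V/(8K)$ for all logits.

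## 1 Introduction

Let $z\in\{0,1\}^V$ have law $\mu=\prod_v\mathrm{Bernoulli}(p_v)$, where $p_v=\sigma(\phi_v)$ and $\sigma$ is the sigmoid function. Training a model with binary latent variables requires the gradient of $\mathcal E(\phi)=\mathbb E_\mu[f(z)]$, which is
$$\nabla\mathcal E=\mathbb E_\mu[f(z)s(z)],\qquad s(z)=z-p. \tag{1}$$
Sampling (1) directly gives REINFORCE (Williams, 1992). The main theorem of Yin and Zhou (2019) replaces it by the ARM identity
$$\nabla\mathcal E=\mathbb E_{u\sim\mathrm{Uniform}(0,1)^V}\Big[\big(f(\mathbf 1_{[u>1-p]})-f(\mathbf 1_{[u<p]})\big)(u-\tfrac12)\Big],$$
which holds for every $f$ and uses two antithetic evaluations.

Several estimators have since improved on ARM. DisARM (Dong et al., 2020), found independently as U2G (Yin et al., 2020), integrates out $u$ given the two binary vectors. ARMS (Dimitriev and Zhou, 2021) combines $K$ antithetic samples with the leave-one-out estimator RLOO (Salimans and Knowles, 2014; Kool et al., 2019). The optimality results for U2G and ARMS concern one variable and a restricted family of estimators. UGC (Kunes et al., 2023) switches between DisARM and a coordinate-flipping estimator, bitflip-1, and improves on DisARM under a monotonicity assumption on the differences of $f$. Kunes et al. leave as future work the identification of optimal estimators under a budget of evaluations. Other work uses a single evaluation (Sornwanee, 2026), or information beyond the values of $f$, such as derivatives or a fitted model (Tucker et al., 2017; Titsias and Shi, 2022; Zhao et al., 2026).

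We keep the setting of the ARM theorem, in which $f$ is arbitrary and accessed only through its values. We prove a new gradient identity whose worst-case variance, relative to the variance of $f$, is the exact minimum over all unbiased estimators with the same budget. To our knowledge, this minimum was not previously known for $V>1$. The improvement over ARM, DisARM, RLOO, ARMS and UGC can be an arbitrarily large factor.

The construction builds on volume sampling. Unbiased interpolation at determinantally sampled points goes back to Ermakov and Zolotukhin (1960); see also Dereziński et al. (2022). Those results need at least as many points as features. Choromanski et al. (2019) and Gruhlke et al. (2024) use determinantal sampling for stochastic gradients. Closest in technique are Dereziński et al. (2020), who show that minimum-norm interpolation on a determinantal design of random size has the ridge solution as its mean. Their ridge parameter solves the same effective-dimension equation as our $\lambda$, and their error formula assumes a linear model with homoscedastic noise. The equation also arises in unbiased sparsification (Safaryan et al., 2021). Our new ingredient is an antithetic base measure for volume sampling. It preserves unbiasedness for every $f$ at a fixed budget, and it prevents nonlinear functions from being harder than linear ones.

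## 2 CTI: Couple-tilt-interpolate estimator

We state the main theorem first, derive it for two and then for $K$ evaluations, and finally prove the lower bound. Sampling algorithms are given in Appendix A.

Write $w_v=p_v(1-p_v)$, $m_v=\min(p_v,1-p_v)$ and $W=\sum_v w_v$. A *$K$-evaluation estimator* knows $\phi$ and has a random seed independent of $f$. It chooses $z^1,\dots,z^K$ in turn, possibly using earlier values of $f$, and returns a measurable function $g$ of the seed and the observed values. It is *unbiased* if $\mathbb E[g]=\nabla\mathcal E$ for every $f:\{0,1\}^V\to\mathbb R$. Its worst-case variance is
$$R(g)=\inf\big\{R\ge0:\ \mathbb E\|g-\nabla\mathcal E\|^2\le R\operatorname{var}_\mu[f]\ \text{ for all } f\big\},$$
with $\inf\emptyset=\infty$.

For $2\le K\le V$, define $\lambda>0$, probabilities $\pi_v$ and features $\psi_v$ by
$$\sum_{v=1}^V\frac{w_v}{\lambda+w_v}=K-1,\qquad \pi_v=\frac{w_v}{\lambda+w_v},\qquad \psi_v(z)=\frac{z_v-p_v}{\lambda+w_v}. \tag{2}$$
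Since $W=\sum_v\pi_v(\lambda+w_v)$, we have
$$\frac{W}{K-1}-w_{\max}\le\lambda\le\frac{W}{K-1}-w_{\min}. \tag{3}$$
The CTI estimate is the shortest slope that interpolates the observed values:
$$g_{\rm CTI}=\arg\min\big\{\|b\|:\ b^T\big(\psi(z^k)-\psi(z^1)\big)=f(z^k)-f(z^1),\ k=2,\dots,K\big\}. \tag{4}$$

**Theorem 1 (CTI).** *Let $\phi\in\mathbb R^V$ and $2\le K\le V$.*

*(a) Suppose that $K=2$ and $\lambda\ge13/12$, or that $\lambda\ge\max\{6K,\,3/m_{\min}\}$. There is a law of $(z^1,\dots,z^K)$, not depending on $f$, under which every $f$ satisfies*
$$\nabla\mathcal E=\mathbb E[g_{\rm CTI}],\qquad \mathbb E\|g_{\rm CTI}-\nabla\mathcal E\|^2\le\lambda\operatorname{var}_\mu[f].$$

*(b) Every unbiased $K$-evaluation estimator has $R(g)\ge\lambda$. Hence, under the conditions of (a), $\min_gR(g)=R(g_{\rm CTI})=\lambda$.*

*(c) For all $\phi$ and $K$, there is a law under which (4) is unbiased and $R(g_{\rm CTI})\le(\lambda+w_{\max})^2/\lambda$. If $\lambda\ge6K$, there is one with $R(g_{\rm CTI})\le\lambda+4/\lambda$, however small $m_{\min}$ is.*

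By (3), the condition for $K=2$ holds as soon as $W\ge4/3$.

For a vector $x$ and a set $T\subseteq[V]$, we write $x_T=\prod_{v\in T}x_v$. Let $\chi_v=s_v/\sqrt{w_v}$. The products $\chi_T$ form an orthonormal basis of $L^2(\mu)$ (O'Donnell, 2014). With $\hat f(T)=\mathbb E_\mu[f\chi_T]$,
$$\operatorname{var}_\mu[f]=\sum_{T\ne\emptyset}\hat f(T)^2,\qquad \nabla_v\mathcal E=\sqrt{w_v}\,\hat f(\{v\}).$$

### 2.1 Two-evaluation estimator

Let $K=2$ and $\lambda\ge13/12$. For a pair $(z,z')$, write $\Delta f=f(z)-f(z')$, $s=s(z)$ and $s'=s(z')$. Then (4) becomes
$$g_{\rm CTI}=\Delta f\,\frac{\Delta\psi}{\|\Delta\psi\|^2}.$$
Define
$$G(z,z')=\Big(\lambda-\frac{13}{12}\Big)+\frac{16}{15}\prod_v(1-s_vs'_v)+\frac1{60}\prod_v(1+4s_vs'_v).$$
The three terms correspond to an independent, an antithetic and a positively correlated pair. Each is nonnegative because $-1/4\le s_vs'_v\le1$.

Expanding the products gives $G=\sum_Tc_{|T|}w_T\chi_T(z)\chi_T(z')$, where $c_0=\lambda$ and $c_k=(4^k+64(-1)^k)/60$ for $k\ge1$. Thus
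$$c_1=-1,\qquad c_k\ge0\quad(k\ge2).$$
By orthonormality, any two functions $f,h$ satisfy
$$\tfrac12\mathbb E_{\mu\otimes\mu}[G\,\Delta f\,\Delta h]=\sum_{T\ne\emptyset}(\lambda-c_{|T|}w_T)\hat f(T)\hat h(T). \tag{5}$$

Draw the pair from
$$P(z,z')=\tfrac12\mu(z)\mu(z')G(z,z')\|\Delta\psi\|^2. \tag{6}$$
Taking $f=h=\psi_v$ in (5) and summing over $v$ shows that $P$ has total mass $\sum_v\pi_v=1$. Taking $h=\psi_v$ gives
$$\mathbb E_P[g_{{\rm CTI},v}]=(\lambda+w_v)\hat f(\{v\})\frac{\sqrt{w_v}}{\lambda+w_v}=\nabla_v\mathcal E.$$
Taking $h=f$ gives $\mathbb E_P\|g_{\rm CTI}\|^2$. After subtracting $\|\nabla\mathcal E\|^2$, we obtain
$$\mathbb E_P\|g_{\rm CTI}-\nabla\mathcal E\|^2=\lambda\operatorname{var}_\mu[f]-\sum_{|T|\ge2}c_{|T|}w_T\hat f(T)^2.$$
This proves the first case of Theorem 1(a).

### 2.2 Generalization to $K$ evaluations via volume sampling

**Couple.** Call the law of $y\in\{0,1\}^K$ *$(p,a)$-balanced* if it is exchangeable and
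$$\Pr(y_1=1)=p,\qquad \Pr(y_1=1,y_2=0)=ap(1-p),\qquad \Pr(y_3=1\mid y_1=1,y_2=0)=p. \tag{7}$$
The last condition is omitted when $K=2$. Two entries have correlation $1-a$, so the law is antithetic when $a>1$. The last condition is what keeps interpolation unbiased.

**Lemma 2 (Antithetic balanced laws).** *Let $0<p<1$ and $m=\min(p,1-p)$. A $(p,a)$-balanced law exists whenever $0<a\le1+m\min\{m,1/(2K)\}$.*

Let $\nu$ be the law of a $K\times V$ array whose columns are independent and $(p_v,a_v)$-balanced. Its rows are $z^1,\dots,z^K$.

**Tilt.** Let $X$ be the $(K-1)\times V$ matrix with rows $\psi(z^k)-\psi(z^1)$, and let $D=\det(XX^T)$. Draw the array from $P=\nu D/\mathbb E_\nu[D]$.

**Interpolate.** Let $y_f=(f(z^k)-f(z^1))_{k=2}^K$. Under $P$ we have $D>0$, so (4) equals $X^T(XX^T)^{-1}y_f$.

To describe the moments of this estimator, put
$$\rho_v=1-a_v,\qquad \alpha_v=\frac{a_vw_v}{(\lambda+w_v)^2},\qquad e_j=\sum_{|S|=j}\alpha_S.$$
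For $K\ge4$, let $\theta_v$ be the correlation under $\nu$ of $z_v^1$ and $z_v^2$ given $z_v^3\ne z_v^4$. For $K\le3$, set $\theta_v=0$. Define
$$\eta(A)=\sum_{v\in A}\theta_{A\setminus\{v\}}-(|A|-1)\theta_A,\qquad 
\ell(T)=\frac1{e_{K-1}}\sum_{|S|=K-2}\alpha_S\big(1-\rho_{T\setminus S}\,\eta(T\cap S)\big). \tag{8}$$
Note that $\eta(A)=1$ for $|A|\le1$, that $|\eta(A)|\le2^{|A|}$, and that $\ell(\emptyset)=0$.

**Proposition 3 (Moments).** *For every $f$,*
$$\mathbb E_P[g_{{\rm CTI},v}]=\frac{\ell(\{v\})}{\lambda+w_v}\nabla_v\mathcal E,\qquad \mathbb E_P\|g_{\rm CTI}\|^2\le\sum_T\ell(T)\hat f(T)^2.$$

The next lemma chooses the $a_v$ so that the bias vanishes. One parameter $\Lambda$ remains free.

**Lemma 4 (Calibration).** *For every $\Lambda>0$, there are $a_1,\dots,a_V$ with $e_{K-2}/e_{K-1}=\Lambda$ and*
$$\frac{\lambda+w_v}{\Lambda}\le a_v\le\frac{(\lambda+w_v)^2}{\lambda\Lambda} \tag{9}$$
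*such that any choice of $(p_v,a_v)$-balanced columns gives $\ell(\{v\})=\lambda+w_v$ and*
$$\ell(T)\le\Lambda\Big(1+\prod_{v\in T}\big(|1-a_v|+2w_v/\lambda\big)\Big). \tag{10}$$

These three statements are proved in Appendix B. With calibrated columns, the estimator is unbiased and
$$\mathbb E_P\|g_{\rm CTI}-\nabla\mathcal E\|^2\le\lambda\sum_v\hat f(\{v\})^2+\sum_{|T|\ge2}\ell(T)\hat f(T)^2. \tag{11}$$

*Proof of the second case of Theorem 1(a), and of Theorem 1(c).* By (11), it suffices to choose $\Lambda$, check that the columns exist, and bound $\ell(T)$ for $|T|\ge2$.

First observe that if $\lambda\ge12$ and
$$|1-a_v|\le2w_v/\lambda+3/\lambda^2\quad\text{for all }v, \tag{12}$$
then each factor in (10) is at most $1/\lambda+3/\lambda^2\le5/(4\lambda)$. Consequently,
$$\ell(T)\le\Lambda(1+2/\lambda^2)\qquad(|T|\ge2). \tag{13}$$

*Suppose $\lambda\ge\max\{6K,3/m_{\min}\}$.* Take $\Lambda=\lambda/(1+2/\lambda^2)$. By (9),
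$$1\le a_v\le(1+2/\lambda^2)(1+w_v/\lambda)^2.$$
This gives (12), because $w_v^2+2(1+w_v/\lambda)^2\le3$. Let $x=\min\{m_v,1/(2K)\}$. Then $1/\lambda\le x/3$, so
$$a_v-1\le 2m_vx/3+x^2/3\le m_vx.$$
Lemma 2 supplies the columns, and (13) gives $\ell(T)\le\lambda$.

*Suppose only $\lambda\ge6K$.* Take $\Lambda=\lambda+1/\lambda$. By (9),
$$1-\lambda^{-2}\le a_v\le\frac{(1+w_v/\lambda)^2}{1+\lambda^{-2}},$$
which again gives (12). The upper bound is at most $1+w_v^2\le1+m_v^2$ by Cauchy–Schwarz. It is also at most $1+3m_v/\lambda\le1+m_v/(2K)$. So Lemma 2 applies, and (13) gives $\ell(T)\le\lambda+4/\lambda$.

*In general,* take $\Lambda=(\lambda+w_{\max})^2/\lambda$, so that $a_v\le1$. With probability $a_v$, let column $v$ consist of independent $\mathrm{Bernoulli}(p_v)$ entries. Otherwise let it repeat one such entry $K$ times. This law is balanced, with $\rho_v\ge0$ and $\theta_v=0$. Hence $\eta\ge0$, and (8) gives $\ell(T)\le\Lambda$. ∎

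### 2.3 Optimality of CTI for variance reduction

The lower bounds use a standard fact about adaptive Gaussian measurements (see Traub et al., 1988).

Let $\xi$ be a standard Gaussian vector, independent of the seed, and suppose that $K$ adaptively chosen linear functionals of $\xi$ are observed. Let $u_1,\dots,u_K$ be their Gram–Schmidt orthonormalization, with $u_k=0$ if the $k$th functional is in the span of the earlier ones. By induction on $k$, given the seed and the first $k$ answers, the component of $\xi$ orthogonal to $u_1,\dots,u_k$ is still standard Gaussian. The conditional mean given the seed and all the answers is therefore $\bar\xi=\sum_k\langle\xi,u_k\rangle u_k$, and its terms are martingale differences. For any fixed matrix $A$,
$$\mathbb E\|A\bar\xi\|^2=\sum_{k=1}^K\mathbb E\|Au_k\|^2. \tag{14}$$

*Proof of Theorem 1(b).* Assume $R(g)<\infty$. Take $\xi=(b_0,b)\sim N(0,I_{V+1})$ and
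$$f(z)=Lb_0+b^T\psi(z),\qquad L>0.$$
By (14), $\mathbb E[\bar b_0^2]+\mathbb E\|\bar b\|^2\le K$. The first query is independent of $f$, so $f(z^1)/L$ estimates $b_0$ with mean squared error at most $\epsilon=\max_z\|\psi(z)\|^2/L^2$. The conditional mean does at least as well. Hence $\mathbb E[\bar b_0^2]\ge1-\epsilon$ and $\mathbb E\|\bar b\|^2\le K-1+\epsilon$.

Here $\nabla_v\mathcal E=\pi_vb_v$. Unbiasedness and Cauchy–Schwarz give
$$K-1=\mathbb E\langle g,b\rangle=\mathbb E\langle g,\bar b\rangle\le\sqrt{(K-1+\epsilon)\,\mathbb E\|g\|^2}.$$
On the other hand, averaging the definition of $R(g)$ over $f$ gives
$$\mathbb E\|g\|^2\le\sum_v\pi_v^2+R(g)\sum_v\frac{w_v}{(\lambda+w_v)^2}.$$
Letting $L\to\infty$, we conclude that
$$R(g)\sum_v\frac{w_v}{(\lambda+w_v)^2}\ge\sum_v\pi_v(1-\pi_v)=\lambda\sum_v\frac{w_v}{(\lambda+w_v)^2}.\qquad∎$$

The next two propositions compare $\lambda$ with earlier estimators and show that Theorem 1(a) needs a restriction on $K$. Their proofs are in Appendix B.

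**Proposition 5 (Earlier estimators).** *Let $2\le K\le V$.*

*(i) Suppose an unbiased estimator draws its $K$ points independently of $f$, each with marginal law $\mu$, as ARM, DisARM, RLOO and ARMS do. Then*
$$R(g)\ge\Big(\frac1K-2^{-V}\Big)\sum_v(1-m_v)^2\ge\frac V{8K}.$$

*(ii) For every $\phi$, RLOO has $R>\lambda$. If $K=2$ and $V\ge3$, so do ARM and DisARM.*

*(iii) Bitflip-1 has $R\ge VW$.*

If $|\phi_v|\ge B$ for all $v$, then $(1-m_v)^2\ge e^Bw_v$. By (3), the estimators in (i) then exceed $\lambda$ by a factor of at least $e^B/4$.

**Proposition 6 (Sharp order of the budget).** *Every unbiased $K$-evaluation estimator satisfies*
$$R(g)\ge W/K-\max_z\mu(z)\|s(z)\|^2.$$
*Moreover, for each $B$ there are constants $c,C>0$ such that, for all large $V$ and all $\phi\in[-B,B]^V$,*
$$\inf_gR(g)=\lambda\ \text{ if }2\le K\le c\sqrt V,\qquad \inf_gR(g)>\lambda\ \text{ if }C\sqrt V\le K\le V.$$

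## 3 Backpropagation through stochastic binary layers

For one stochastic layer, $g_{\rm CTI}$ is passed to the network weights by the chain rule. With several layers the units are dependent, and Theorem 1(a) does not apply. Tilting and interpolating still give a two-evaluation estimator that is optimal up to one eigenvalue of the Fisher information.

Let $q_\vartheta(z)>0$ be the joint law of all binary units, differentiable in the weights $\vartheta$. In this section, $s=\nabla_\vartheta\log q_\vartheta$, $F=\mathbb E[ss^T]\ne0$, and $R$ refers to the gradient of $\mathbb E_{q_\vartheta}[f]$ with respect to $\vartheta$.

**Proposition 7 (Networks of any depth).** *Draw $(z,z')$ with probability $q_\vartheta(z)q_\vartheta(z')\|\Delta s\|^2/(2\operatorname{tr}F)$. Then $g=(\operatorname{tr}F)\,\Delta f\,\Delta s/\|\Delta s\|^2$ is unbiased and $R(g)\le\operatorname{tr}F$. Every unbiased two-evaluation estimator has $R\ge\operatorname{tr}F-\|F\|_{\rm op}$.*

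*Proof.* For independent draws from $q_\vartheta$,
$$\mathbb E\|\Delta s\|^2=2\operatorname{tr}F,\qquad \mathbb E[\Delta f\Delta s]=2\mathbb E[fs],\qquad \mathbb E[(\Delta f)^2]=2\operatorname{var}[f].$$
These identities give, in order, the normalization, unbiasedness, and $\mathbb E\|g\|^2\le\operatorname{tr}F\cdot\operatorname{var}[f]$.

The proof of Theorem 1(b) used only (1), $\mathbb E[s]=0$ and $\mathbb E[ss^T]=\operatorname{diag}(w)$. If $F$ has rank at least two, apply that proof in an eigenbasis of the range of $F$, and use (3). For rank one the lower bound is zero. ∎

This proposition counts evaluations of $f$ only. It treats the law $q_\vartheta$, including $\operatorname{tr}F$, as known.

## 4 Analytic examples

Take $K=2$ and $V=200$, the layer width used by Yin and Zhou (2019), and let all $m_v$ equal $m$. Then $\lambda=(V-1)m(1-m)$. The table lists worst-case variances $R$, obtained from Theorem 1 and from Proposition 5 and its proof. For such logits, UGC coincides with either DisARM or bitflip-1.

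| Estimator | $m=0.5$ | $m=0.05$ | $m=0.01$ |
|---|---|---|---|
| ARM, DisARM/U2G, RLOO | $\ge50$ | $\ge90.2$ | $\ge98.0$ |
| Bitflip-1 | $\ge10000$ | $\ge1900$ | $\ge396$ |
| CTI (exact minimum) | $49.75$ | $9.4525$ | $1.9701$ |

For $m=V^{-1/2}$ and growing $V$, each of these earlier estimators exceeds the minimum by a factor of order at least $\sqrt V$.

The large gaps in the first row come from objectives whose variance lies on improbable configurations. A smaller gap already occurs for linear objectives. Let $\phi_1=0$, let $m_v=m$ for $v\ge2$, and take $f=\chi_1$. By (18) below, DisARM has variance $2(V-1)m(1-m)^2$. As $V\to\infty$, the ratio of this to the variance of CTI tends to $2(1-m)$.

The optimality of CTI is a worst-case statement and does not imply lower variance for every $f$. At $\phi=0$, for instance, DisARM has zero variance whenever $f(z)=f(1-z)$ for all $z$.

## 5 Conclusion

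We have replaced the ARM identity by one that holds for the same class of objectives and has the smallest possible worst-case variance. The minimum is the number $\lambda$ defined by (2). It is attained with two evaluations when $W\ge4/3$, and for bounded logits with up to order $\sqrt V$ evaluations. Outside the conditions of Theorem 1(a) we give upper and lower bounds, and the exact value remains open. We have not tested the estimator in training experiments.

## Appendix A. The CTI gradient algorithms

**Algorithm 1: two evaluations.** Let $\omega_0=\lambda-13/12$, $\omega_{-1}=16/15$ and $\omega_4=1/60$.

1. Draw $(t,v)\in\{0,-1,4\}\times[V]$ with probability $\omega_tw_v(1-tw_v)/(\lambda+w_v)^2$.
2. Set $(z_v,z'_v)$ to $(1,0)$ or $(0,1)$ with equal probability.
3. Independently for $j\ne v$, draw $(z_j,z_j')$ with $\mathrm{Bernoulli}(p_j)$ marginals and $\Pr(1,0)=\Pr(0,1)=w_j(1-tw_j)$.
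4. Return $\Delta f\,\Delta\psi/\|\Delta\psi\|^2$.

Expanding $G$ and $\|\Delta\psi\|^2$ in (6) shows that this samples from $P$. Once the scalar $\lambda$ is known, the cost is $O(V)$.

**Algorithm 2: $K$ evaluations.**

1. Choose $\Lambda$ as in Section 2.2. Compute $\alpha=e^x$ by minimizing the convex function $\log\sum_{|U|=K-1}\exp(\sum_{v\in U}x_v)-\pi^Tx$. Rescale $\alpha$ so that $e_{K-2}/e_{K-1}=\Lambda$, and set $a_v=\alpha_v(\lambda+w_v)^2/w_v$.
2. Draw a set $U$ of size $K-1$ with probability $\alpha_U/e_{K-1}$.
3. Draw the columns outside $U$ independently from their balanced laws.
4. Draw the columns in $U$ in turn. Weight each balanced law by the squared distance of the column from the span of $\mathbf 1$ and the earlier columns in $U$.
5. Evaluate $f$ on the rows and return (4).

By Cauchy–Binet, $D$ is a sum of squared minors indexed by $U$. Each of these is, up to a constant, the product of the squared distances in step 4. A balanced column has expected squared distance $a_vw_v(K-j)$ from every $j$-dimensional subspace containing $\mathbf 1$. The normalizing constants in step 4 therefore do not depend on the earlier draws, and the algorithm samples exactly from $P$.

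## Appendix B. Proofs

### Proof of Lemma 2

Let $q=1-p$ and $r=K-2$. Let $J$ take values in $\{\lfloor rp\rfloor,\lceil rp\rceil\}$ with mean $rp$, and define
$$h(p)=p(K-1)\,\mathbb E\frac1{1+J}.$$
The variable $r-J$ plays the same role for $q$. Draw the number $N$ of ones according to
$$\Pr(N=n)=apq\,\frac{K(K-1)}{n(K-n)}\Pr(J=n-1)\qquad(1\le n\le K-1),$$
$$\Pr(N=0)=q\,(1-ah(p)),\qquad \Pr(N=K)=p\,(1-ah(q)),$$
and place the ones uniformly at random.

The counts $1,\dots,K-1$ contribute $aph(q)$ to $\Pr(y_1=1)$ and $aqh(p)$ to $\Pr(y_1=0)$. So the total mass is one and $\Pr(y_1=1)=p$. Also,
$$\Pr(y_1=1,y_2=0,N=n)=apq\Pr(J=n-1).$$
This gives the second condition in (7). It also shows that, given $(y_1,y_2)=(1,0)$, the number of ones among the other $r$ entries has the law of $J$. That gives the third condition.

It remains to check that the masses at $0$ and $K$ are nonnegative. We claim that
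$$1-h(p)\ge q\min\{q,1/(2K)\}. \tag{15}$$
If $r=0$, then $1-h(p)=q$. Otherwise write $rp=j+t$, with an integer $0\le j\le r-1$ and $0\le t<1$. Then
$$1-h(p)=\mathbb E\frac{q+J-rp}{1+J}=\frac{q(j+2-t)-t(1-t)}{(j+1)(j+2)}.$$
If $j=r-1$, then $1-t=rq$ and this expression equals $q^2$. If $j\le r-2$, then
$$q(j+1)\ge\frac{(r-1-j)(j+1)}r\ge\frac12\ge2t(1-t),$$
so the expression is at least $q/(2(j+2))\ge q/(2K)$. This proves (15).

By symmetry, $h(p)$ and $h(q)$ are both at most $1-\delta$, where $\delta=m\min\{m,1/(2K)\}$. Since $(1+\delta)(1-\delta)\le1$, both masses are nonnegative. ∎

### Proof of Proposition 3

*Step 1: a determinant identity.* Fix $S$ of size $r=K-2$, and write $x^k_v=\chi_v(z^k)$. Let $M_S(f)$ be the determinant of the $K\times K$ matrix with rows $\big(1,(x^k_v)_{v\in S},f(z^k)\big)$. We claim that
$$\mathbb E_\nu[M_S(\chi_T)M_S(\chi_U)]=\mathbf 1_{[T=U]}\,K!\,a_S\big(1-\rho_{T\setminus S}\,\eta(T\cap S)\big). \tag{16}$$

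Expand $M_S(f)=\sum_kC_kf(z^k)$ along the last column. Since $M_S(1)=0$, the cofactors sum to zero. Together with exchangeability of the rows, this gives
$$\mathbb E_\nu[M_S(f)M_S(h)]=K(K-1)\,\mathbb E_\nu\big[-C_1C_2\,f(z^1)\big(h(z^1)-h(z^2)\big)\big]. \tag{17}$$
Row subtraction gives
$$-C_1C_2=\det(x^k_v-x^1_v)_{k\ge3,\,v\in S}\cdot\det(x^k_v-x^2_v)_{k\ge3,\,v\in S}.$$

Condition on $z^1,z^2$. The columns remain independent, and each is exchangeable in rows $3,\dots,K$. Let $\Gamma_v$ be the $r\times r$ matrix with entries $\mathbb E[(x^k_v-x^1_v)(x^l_v-x^2_v)\mid z^1,z^2]$. Its diagonal entries are $\gamma_v$ and its other entries are $\gamma_v-d_v$, where
$$\gamma_v=\mathbb E\big[(x^3_v-x^1_v)(x^3_v-x^2_v)\mid z^1_v,z^2_v\big],\qquad d_v=\tfrac12\mathbb E\big[(x^3_v-x^4_v)^2\mid z^1_v,z^2_v\big].$$
Expanding both determinants shows that $\mathbb E[-C_1C_2\mid z^1,z^2]$ is the coefficient of $\prod_{v\in S}t_v$ in
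$$\det\Big(\sum_{v\in S}t_v\Gamma_v\Big)=\Big(\sum_{v\in S}t_vd_v\Big)^{r-1}\sum_{v\in S}t_v\big(r\gamma_v-(r-1)d_v\big).$$
Therefore
$$\mathbb E[-C_1C_2\mid z^1,z^2]=r!\Big(\sum_{v\in S}\gamma_vd_{S\setminus\{v\}}-(r-1)d_S\Big).$$
This formula also holds for $r=0$ and $r=1$, where it reads $1$ and $\gamma_v$ respectively and no $d_v$ is needed.

The law of $(z^1_v,z^2_v)$ is a coupling of two $\mathrm{Bernoulli}(p_v)$ variables with correlation $\rho_v$. The two weights change it as follows.

- The product defining $\gamma_v$ equals $1/w_v$ if $z^1_v=z^2_v\ne z^3_v$, and is zero otherwise. By (7), the patterns $110$ and $001$ have probabilities $a_vw_vp_v$ and $a_vw_v(1-p_v)$. So weighting by $\gamma_v$ gives $a_v$ times the $\mathrm{Bernoulli}(p_v)$ coupling with correlation $1$.
- Weighting by $d_v$ gives $a_v$ times the conditional law given $z^3_v\ne z^4_v$. By the last condition in (7), this law has $\mathrm{Bernoulli}(p_v)$ marginals. Its correlation is $\theta_v$.

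Under a product of $\mathrm{Bernoulli}(p_v)$ couplings with correlations $\kappa_v$,
$$\mathbb E\big[\chi_T(z^1)\big(\chi_U(z^1)-\chi_U(z^2)\big)\big]=\mathbf 1_{[T=U]}(1-\kappa_T).$$
Substituting term by term into (17), with $f=\chi_T$ and $h=\chi_U$, gives
$$\mathbf 1_{[T=U]}\,K!\,a_S\Big(1-\rho_{T\setminus S}\Big[\sum_{v\in S}\theta_{(T\cap S)\setminus\{v\}}-(r-1)\theta_{T\cap S}\Big]\Big).$$
The expression in square brackets is $\eta(T\cap S)$, which proves (16).

*Step 2: summing over $S$.* Taking $T=U=\{v\}$ with $v\notin S$ in (16) gives $K!\,a_Sa_v$. By Cauchy–Binet, $\mathbb E_\nu[D]=K!\,e_{K-1}>0$.

Let $H$ be the adjugate of $XX^T$, which is positive semidefinite. We have $\det(XX^T+yy^T)=D+y^THy$. Applying Cauchy–Binet to the matrix $[X,y]$ and polarizing gives
$$y_f^THy_h=\sum_{|S|=K-2}M_S(f)M_S(h)\prod_{v\in S}\frac{w_v}{(\lambda+w_v)^2}.$$
By (16),
$$Q(f,h):=\frac{\mathbb E_\nu[y_f^THy_h]}{\mathbb E_\nu[D]}=\sum_T\ell(T)\hat f(T)\hat h(T).$$

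When $D>0$, we have $Dg_{\rm CTI}=X^THy_f$ and $D\|g_{\rm CTI}\|^2=y_f^THy_f$. When $D=0$, we have $X^TH=0$, because $HXX^TH=DH=0$. Column $v$ of $X$ is $y_{\psi_v}$. Hence
$$\mathbb E_P[g_{{\rm CTI},v}]=Q(f,\psi_v),\qquad \mathbb E_P\|g_{\rm CTI}\|^2\le Q(f,f).$$
Since $\psi_v=\sqrt{w_v}\chi_v/(\lambda+w_v)$, these are the two claims. ∎

### Proof of Lemma 4

We use the following result of Chen, Dempster and Liu (1994). If $\pi\in(0,1)^V$ has integer sum $n$, then there are weights $\alpha_v>0$ such that an $n$-element set $U$, drawn with probability proportional to $\alpha_U$, contains each $v$ with probability $\pi_v$.

Apply this with $n=K-1$. Let $e_j^{(v)}$ be the sum of $\alpha_S$ over $j$-element sets that avoid $v$, with $e^{(v)}_{-1}=0$. Then
$$\pi_v=\frac{\alpha_ve^{(v)}_{K-2}}{e_{K-1}},\qquad 1-\pi_v=\frac{e^{(v)}_{K-1}}{e_{K-1}}.$$
Rescaling $\alpha$ preserves these equations, so we may arrange $e_{K-2}/e_{K-1}=\Lambda$. Set $a_v=\alpha_v(\lambda+w_v)^2/w_v$.

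In (8) with $T=\{v\}$, the sets $S$ that contain $v$ contribute zero. Thus
$$\ell(\{v\})=\frac{a_ve^{(v)}_{K-2}}{e_{K-1}}=\frac{a_v\pi_v}{\alpha_v}=\lambda+w_v.$$

By Newton's inequalities, the ratios $e_{j-1}/e_j$ and $e^{(v)}_{j-1}/e^{(v)}_j$ are nondecreasing in $j$. Therefore
$$\frac{e^{(v)}_{K-2}}{e_{K-1}}\le\Lambda=\frac{e^{(v)}_{K-2}+\alpha_ve^{(v)}_{K-3}}{e^{(v)}_{K-1}+\alpha_ve^{(v)}_{K-2}}\le\frac{e^{(v)}_{K-2}}{e^{(v)}_{K-1}}.$$
Multiplying by $\alpha_v$ gives $\pi_v\le\Lambda\alpha_v\le\pi_v/(1-\pi_v)=w_v/\lambda$, which is (9).

Finally, draw a set $S$ of size $K-2$ with probability $\alpha_S/e_{K-2}$. Then $\ell(T)=\Lambda\big(1-\mathbb E[\rho_{T\setminus S}\,\eta(T\cap S)]\big)$. For $|A|\le K-2$,
$$\Pr(A\subseteq S)\le\alpha_A\frac{e_{K-2-|A|}}{e_{K-2}}\le\alpha_A\Lambda^{|A|}\le\prod_{v\in A}\frac{w_v}\lambda,$$
and for larger $A$ the probability is zero. Summing over the possible values $A$ of $T\cap S$ gives
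$$\big|\mathbb E[\rho_{T\setminus S}\,\eta(T\cap S)]\big|\le\sum_{A\subseteq T}|\rho_{T\setminus A}|\prod_{v\in A}\frac{2w_v}\lambda=\prod_{v\in T}\Big(|\rho_v|+\frac{2w_v}\lambda\Big).$$
This proves (10). ∎

### Proof of Proposition 5

(i) Assume $R(g)<\infty$. Then $g=0$ almost surely when $f\equiv0$. Let $z^*$ be a least likely point, and put $\mu_*=\mu(z^*)\le2^{-V}$. Note that $\|s(z^*)\|^2=\sum_v(1-m_v)^2$.

Take $f=\mathbf 1_{[z=z^*]}$. Then $g$ vanishes almost surely unless $z^*$ is queried, which has probability at most $K\mu_*$. Since $\mathbb E[g]=\mu_*s(z^*)$, Cauchy–Schwarz gives $\mathbb E\|g\|^2\ge\mu_*\|s(z^*)\|^2/K$. Subtracting $\|\nabla\mathcal E\|^2$ and using $\operatorname{var}[f]\le\mu_*$ gives the first inequality. The second follows from $2^V\ge2K$ and $m_v\le1/2$.

(ii) RLOO is the sample covariance of $f$ and $s$ over $K$ independent draws. For centered $f$, the usual formula for the variance of a sample covariance gives
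$$\mathbb E\|g-\nabla\mathcal E\|^2=\frac{\mathbb E_\mu[f^2\|s\|^2]-\|\nabla\mathcal E\|^2}K+\frac{W\operatorname{var}[f]+\|\nabla\mathcal E\|^2}{K(K-1)}.$$
Take $f=\chi_j$ with $w_j=w_{\min}$. Since $\mathbb E[\chi_j^4]\ge1$, the right side is at least $W/(K-1)-w_{\min}/K$. By (3), this exceeds $\lambda$.

DisARM is $g_v=\tfrac12(1-m_v)(z_v-z'_v)\Delta f$, where the coordinates disagree independently with probabilities $2m_v$. Put $Z=\sum_vm_v(1-m_v)^2$. For $f=\chi_j$, its second moment is
$$B_j:=\mathbb E\|g\|^2=\frac{Z+(\tfrac12-m_j)(1-m_j)^2}{1-m_j}. \tag{18}$$
If $\phi\ne0$, then $\sum_jw_j/B_j<\sum_jw_j(1-m_j)/Z=1$. But $R\le\lambda$ would imply $B_j\le\lambda+w_j$ for every $j$, and hence $\sum_jw_j/B_j\ge1$. So $R>\lambda$.

If $\phi=0$, then $f=\chi_{\{1,2,3\}}$ gives variance $V/4>(V-1)/4=\lambda$. Finally, DisARM is a conditional expectation of ARM (Dong et al., 2020), so the variance of ARM is at least as large for every $f$.

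(iii) In logit coordinates, bitflip-1 draws $z\sim\mu$ and a uniform index $v$. It returns $Vw_v\big(f(z|_{z_v=1})-f(z|_{z_v=0})\big)$ in coordinate $v$ and zero elsewhere. For $f=\chi_{[V]}$, the gradient is zero and the squared difference has mean $1/w_v$. The variance is therefore $VW$. ∎

### Proof of Proposition 6

We use a random objective with independent values, in the manner of Godambe and Joshi (1965). Assume $R(g)<\infty$. Let $f(z)=\|s(z)\|\xi_z$, where the $\xi_z$ are independent standard Gaussians. Let $A$ be the matrix with columns $s(z)/\|s(z)\|$.

Each query reveals one coordinate of $\xi$, so (14) gives $\mathbb E\|A\bar\xi\|^2\le K$. Unbiasedness gives
$$\mathbb E\langle g,A\bar\xi\rangle=\mathbb E\langle\nabla\mathcal E,A\xi\rangle=\sum_z\mu(z)\|s(z)\|^2=W.$$
Hence $\mathbb E\|g\|^2\ge W^2/K$. With $\epsilon=\max_z\mu(z)\|s(z)\|^2$, we also have
$$\mathbb E\operatorname{var}_\mu[f]\le W,\qquad \mathbb E\|\nabla\mathcal E\|^2=\sum_z\mu(z)^2\|s(z)\|^4\le\epsilon W.$$
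It follows that $R(g)\ge W/K-\epsilon$.

Now let $\phi\in[-B,B]^V$ and $\beta=\sigma(B)\sigma(-B)$, so that $\beta\le w_v\le1/4$ and $m_v\ge\sigma(-B)$. By (3), $\lambda\ge\beta V/(K-1)-1/4$. So Theorem 1(a) applies for $K\le c\sqrt V$, when $c$ is small enough and $V$ is large.

In the other direction, (3) gives
$$\frac WK-\lambda\ge\beta-\frac V{4K(K-1)}.$$
This is at least $\beta/2$ once $K(K-1)\ge V/(2\beta)$. Since $\epsilon\le V\sigma(B)^V<\beta/4$ for large $V$, every unbiased estimator then has $R(g)\ge\lambda+\beta/4$. ∎
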